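# A short proof of Aronsson's theorem on absolute minimizers of $\sup_x F(x,f(x),f'(x))$

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a real function $F(x,y,z)$ of class $C^1$ such that $F_z$ has the sign of $z$ and $F\to+\infty$ as $|z|\to\infty$. To an absolutely continuous function $f$ on a compact interval $J$ we assign the value

$$H(f;J)=\sup_{x\in J}F(x,f(x),f'(x)).$$

Suppose that $f$ minimizes $H$, for its own boundary values, on every compact subinterval of its domain. Aronsson's theorem ([1], Theorems 8 and 9) says that $f$ is then of class $C^1$ and solves

$$\frac{d}{dx}\big[F(x,f,f')\big]\cdot F_z(x,f,f')=0. \tag{*}$$

This means that, near each point where the second factor is not zero, $f$ is of class $C^2$ and $F(x,f,f')$ is constant.

We shall prove this theorem, under its original hypotheses, by means of one explicit variation. Take the points where $F(x,f,f')$ is nearly maximal and $f'$ is, say, positive. If both this set and its complement have positive measure, we can transfer a little slope from the set to its complement. This lowers $H$, provided that $H(f;J)>\max_J F(x,f(x),0)$. For a minimizer the set must therefore be null or of full measure, and both the equation and the regularity follow. If the proviso fails on all small intervals around a point, then $f'$ tends to zero at that point.

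Section 2 contains the definitions and an elementary lemma. The variation is made in section 3, and Aronsson's theorem is deduced in section 4. Section 5 gives two examples concerning the hypotheses. Beyond basic real analysis, only the implicit function theorem is used.

The proof in [1] has three stages. Differentiability is obtained from estimates of the minimum value on short intervals and a comparison of Dini derivatives. Solutions of $F=\text{constant}$ are then fitted to $f$ on each side of a point, by Picard's theorem and shooting in a parameter. Finally, a separate uniqueness theorem identifies them with $f$. None of these stages is needed here.

The closest later work is Aronsson's own. The condition on $F_z$ is relaxed in [2], and the statement of our Theorem 1 belongs to [3]. According to the introduction of [3], the minimizer is there shown to be unique, and its smoothness is a consequence of the earlier theory. We prove that statement directly and derive the theorem of [1] from it. An approach to minimax problems through Pontryagin's principle is given in [4]. In several variables, (*) has been derived in the viscosity sense [5, 6, 7], but those results do not assert differentiability.

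The separate ingredients of our variation are known. That a supremum is governed to first order by the points where it is nearly attained goes back to Danskin [8]; for essential suprema, see Katzourakis ([9], Theorem 5). Building a test function from a derivative of mean zero is du Bois-Reymond's device, and we combine it with the usual integrating factor. No result of [1]–[9] is assumed.

## 2. The conditions on $F$ and a bound for the slope

Let $I$ be an interval of any kind. All intervals have positive length. Derivatives and neighbourhoods at an endpoint are one-sided, and $|E|$ denotes the Lebesgue measure of a set $E$. We impose the following conditions on $F:I\times\mathbb R^2\to\mathbb R$, which are those of [1], Theorems 8 and 9:

1) $F$, $F_x$, $F_y$ and $F_z$ are continuous.

2) $F_z(x,y,z)$ is positive for $z>0$, zero for $z=0$ and negative for $z<0$.

3) For each fixed $(x,y)$, $F(x,y,z)\to+\infty$ as $|z|\to\infty$.

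The letter $J$ always denotes a compact subinterval of $I$. As in [1], the supremum defining $H(g;J)$ extends over *all* points of $J$ at which $g$, regarded as a function on $J$, has a finite derivative.

**Definition:** An absolutely continuous function $f$ is *minimizing on $J$* if $H(f;J)\le H(g;J)$ for every absolutely continuous $g$ that agrees with $f$ at the endpoints of $J$. It is an *absolute minimizer on $I$* (an "a.s. minimal" in [1]) if it is minimizing on every $J\subset I$.

Comparison with an affine function shows that $H(f;J)$ is finite when $f$ is minimizing on $J$.

**Lemma 1:** *Let $g$ be absolutely continuous on $J$, and suppose that $F(x,g,g')\le N<\infty$ a.e. on $J$. Then:*

a) *if $x_0\in J$, $t\ne0$ and $F(x_0,g(x_0),t)>N$, then $g'/t<1$ a.e. near $x_0$;*

b) *$g$ is Lipschitz on $J$;*

c) *$H(g;J)\le N$.*

**Proof:** a) For $x$ near $x_0$ we have $F(x,g(x),t)>N$. By condition 2, $F(x,g(x),z)>N$ whenever $z/t\ge1$.

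b) By condition 3, a) applies at each point with both $t$ and $-t$, if $t$ is large. So $g'$ is essentially bounded near each point of the compact interval $J$.

c) By condition 2, $F(x,g(x),0)\le N$ a.e., and by continuity this holds everywhere. Suppose that $p=g'(x_0)$ exists and $F(x_0,g(x_0),p)>N$. Then $p\neq0$, and a) applies with $t=\theta p$ for some $\theta\in(0,1)$. Integrating the inequality in a) from $x_0$ gives $p/t\le1$, whereas $p/t=1/\theta>1$. ∎

**Remark:** Part c) corresponds to Lemma 4 of [1]. It would be unnecessary if $H$ were defined as an essential supremum.

## 3. The case $H(f;J)>\max_J F(x,f(x),0)$

**Theorem 1:** *Let $F$ satisfy conditions 1–3, and let $f$ be minimizing on $J=[a,b]$. Put*

$$M=H(f;J),\qquad m=\max_{x\in J}F(x,f(x),0),$$

*and suppose that $M>m$. Then $f\in C^2(J)$, and at every point of $J$*

$$f'(x)\ne0\quad\text{and}\quad F(x,f(x),f'(x))=M.$$

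**Proof:** By Lemma 1 b), $f$ has a Lipschitz constant $L$. Write $h(x)$, $A(x)$, $B(x)$ for the values of $F$, $F_y$, $F_z$ at $(x,f(x),f'(x))$. These are bounded measurable functions, defined a.e.

Fix $\lambda$ with $m<\lambda<M$ and let

$$E=\{x\in J: h(x)>\lambda\}.$$

Lemma 1 c) gives $|E|>0$. The compact set

$$\{(x,z): x\in J,\ |z|\le L,\ F(x,f(x),z)\ge\lambda\}$$

contains no point with $z=0$, because $\lambda>m$. By condition 2 there is therefore a constant $c>0$ such that $|B|\ge c$ on $E$. Choose $\sigma=\pm1$ so that

$$P=\{x\in E:\sigma B(x)>0\}$$

has positive measure, and let $Q=J\setminus P$.

*We claim that $|Q|=0$.* Suppose not, and define

$$\psi(x)=\int_a^x\big(|P|\,\mathbf 1_Q-|Q|\,\mathbf 1_P\big)\,ds,\qquad w(x)=\exp\int_{E\cap[a,x]}\frac AB\,ds,\qquad \varphi=\frac{\sigma\psi}{w}.$$

The function $\varphi$ is Lipschitz and vanishes at $a$ and $b$. Since $w'/w=A/B$ a.e. on $E$, we have

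$$A\varphi+B\varphi'=\frac{\sigma B\,\psi'}{w}\quad\text{a.e. on }E.$$

Almost everywhere on $P$ we have $\sigma B\ge c$ and $\psi'=-|Q|$. Almost everywhere on $E\cap Q$ we have $\sigma B\le-c$ and $\psi'=|P|$. Hence

$$A\varphi+B\varphi'\le-\delta\quad\text{a.e. on }E,\qquad\text{where }\ \delta=\frac{c\,\min(|P|,|Q|)}{\max w}>0. \tag{1}$$

Since $F_y$ and $F_z$ are uniformly continuous on compact sets,

$$F(x,f+\varepsilon\varphi,f'+\varepsilon\varphi')=h+\varepsilon(A\varphi+B\varphi')+o(\varepsilon)\qquad(\varepsilon\downarrow0),$$

uniformly for $x$ outside a null set. On $E$ the right side is at most $M-\delta\varepsilon+o(\varepsilon)$, by (1). Off $E$ it is at most $\lambda+O(\varepsilon)$. For small $\varepsilon>0$ it is thus at most $M-\delta\varepsilon/2$ a.e. on $J$. Lemma 1 c) gives $H(f+\varepsilon\varphi;J)<M$, although $f$ is minimizing. This proves the claim.

The claim says that $h>\lambda$ and $\sigma f'>0$ a.e. Since $h\le M$ and $\lambda$ can be taken arbitrarily close to $M$, we obtain

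$$F(x,f,f')=M\quad\text{and}\quad\sigma f'>0\qquad\text{a.e. on }J. \tag{2}$$

It remains to solve (2) for $f'$. The set

$$U=\{(x,y)\in J\times\mathbb R:F(x,y,0)<M\}$$

is relatively open and contains the graph of $f$. For $(x,y)\in U$, conditions 2 and 3 give exactly one root $z=\Phi(x,y)$ of $F(x,y,z)=M$ with $\sigma z>0$. At this root $F_z\neq0$, so $\Phi\in C^1(U)$ by the implicit function theorem. (To apply that theorem at $x=a$, continue $F$ to the left as the $C^1$ function $2F(a,y,z)-F(2a-x,y,z)$, and do likewise at $b$.) By (2),

$$f(x)=f(a)+\int_a^x\Phi(s,f(s))\,ds.$$

The integrand is continuous, so $f\in C^1(J)$ and $f'=\Phi(x,f)$ everywhere. Consequently $f'\in C^1(J)$, and (2) holds at every point. ∎

## 4. Absolute minimizers

We can now prove Aronsson's theorem, including its assertion at any endpoints that belong to $I$.

**Theorem 2:** *Let $F$ satisfy conditions 1–3, and let $f$ be an absolute minimizer on $I$. Then:*

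a) *$f\in C^1(I)$;*

b) *every $x_0\in I$ with $f'(x_0)\ne0$ has a neighbourhood in $I$ on which $f$ is of class $C^2$ and $F(x,f(x),f'(x))$ is constant.*

*Thus* (\*) *holds on $I$: if its second factor is not zero at a point, then its first factor exists and vanishes near that point.*

**Proof:** Fix $x_0\in I$. Let $J_n$ be compact intervals which are neighbourhoods of $x_0$ in $I$ and shrink to $x_0$.

A) Suppose that $H(f;J_n)>\max_{J_n}F(x,f(x),0)$ for some $n$. By Theorem 1, $f\in C^2(J_n)$ and $F(x,f,f')$ is constant on $J_n$.

B) Otherwise $\limsup_n H(f;J_n)\le F(x_0,f(x_0),0)$. Given $t>0$, condition 2 then yields

$$F(x_0,f(x_0),\pm t)>H(f;J_n)$$

for large $n$. By Lemma 1 a), $|f'|<t$ a.e. near $x_0$, so $f$ has Lipschitz constant at most $t$ in a neighbourhood of $x_0$. Since $t$ is arbitrary, $f'(x_0)$ exists and is zero, and $f'(x)\to0$ as $x\to x_0$ through points of differentiability.

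Every point falls under A or B. Hence $f'$ exists everywhere and is continuous. A point with $f'(x_0)\ne0$ must fall under A, which proves b). The last assertion follows because $F_z(x,f,f')\neq0$ exactly when $f'\ne0$. ∎

**Remark:** In [2], $F_z$ is allowed to have the sign of $z-\omega(x,y)$. For continuous $\omega$ the proof above covers this case as well, if slopes are compared with $\omega$ instead of $0$. The changes are these.

- Replace $F(x,y,0)$ throughout by $F(x,y,\omega(x,y))$.
- Lemma 1 a) now gives $g'<t$ if $t>\omega(x_0,g(x_0))$, and $g'>t$ if $t<\omega(x_0,g(x_0))$. In c), take $t$ close to $p$ and strictly between $p$ and $\omega(x_0,g(x_0))$.
- In Theorem 1 the variation is unchanged. The sign condition in (2) becomes $\sigma(f'-\omega(x,f))>0$, and $\Phi$ is the root on the corresponding side of $\omega$.
- In case B, use the slopes $\omega(x_0,f(x_0))\pm t$.

Theorems 1 and 2 then hold with $f'\ne\omega(x,f)$ in place of $f'\ne0$.

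## 5. Examples

The following examples are not needed for the proof. They show that two hypotheses used in constructing $\varphi$ cannot be omitted.

**Example 1:** Theorem 1 fails when $M=m$. Take $F=z^2-x$, the function of [1], Example 6, on $J=[0,1]$ with zero boundary values. Every admissible $g$ has $F(x,g,g')\ge-x$, so $H(g;J)\ge0$. The function

$$f(x)=\tfrac12\max\big(0,\ \tfrac14-|x-\tfrac12|\big)$$

satisfies $f'(x)^2\le x$ wherever it is differentiable. It is therefore minimizing, with $M=m=0$. But it has corners, and $F(x,f,f')$ is not constant.

**Example 2:** Theorem 2 fails if condition 1 is weakened to continuity of $F$ and $F_z$. Let

$$F(x,y,z)=z^2+x+5\sqrt{|y-x|},\qquad f(x)=x.$$

Conditions 2 and 3 hold. Since $F(x,f,f')=1+x$, the left side of (*) equals $2$. Nevertheless $f$ is an absolute minimizer on $\mathbb R$.

To see this, suppose that $g$ agrees with $f$ at $a$ and $b$ and that $H(g;[a,b])\le1+b-\varepsilon$ for some $\varepsilon>0$. Put $v(t)=g(b-t)-(b-t)$, so that $v(0)=v(b-a)=0$. From $(1-v')^2\ge1-2v'$ we get

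$$2v'\ge5\sqrt{|v|}+\varepsilon-t\quad\text{a.e.}$$

In particular $v(t)\ge\varepsilon t/2-t^2/4>t^2$ for small $t>0$. Since $v(b-a)=0$, there is a first $\tau>0$ with $v(\tau)=\tau^2$. On $(0,\tau)$ we have $v>t^2$, hence $2v'\ge4t+\varepsilon$ a.e. Integration gives $v(\tau)>\tau^2$, a contradiction.

## References

1. Aronsson, G., Minimization problems for the functional $\sup_x F(x,f(x),f'(x))$. Ark. Mat. *6*, 33–53 (1965).
2. Aronsson, G., Minimization problems for the functional $\sup_x F(x,f(x),f'(x))$. II. Ark. Mat. *6*, 409–431 (1966).
3. Aronsson, G., Minimization problems for the functional $\sup_x F(x,f(x),f'(x))$. III. Ark. Mat. *7*, 509–512 (1969).
4. Aronsson, G., Pontryagin's maximum principle and a minimax problem. Math. Scand. *29*, 55–71 (1971).
5. Barron, E. N., Jensen, R. R., and Wang, C. Y., The Euler equation and absolute minimizers of $L^\infty$ functionals. Arch. Ration. Mech. Anal. *157*, 255–283 (2001).
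6. Crandall, M. G., An efficient derivation of the Aronsson equation. Arch. Ration. Mech. Anal. *167*, 271–279 (2003).
7. Crandall, M. G., Wang, C., and Yu, Y., Derivation of the Aronsson equation for $C^1$ Hamiltonians. Trans. Amer. Math. Soc. *361*, 103–124 (2009).
8. Danskin, J. M., The theory of max-min, with applications. SIAM J. Appl. Math. *14*, 641–664 (1966).
9. Katzourakis, N., Semi-differentiability of generalised $L^\infty$ envelopes with applications to supremal functionals. arXiv:2609.27918 (2026).
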